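\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\law}{\operatorname{law}}

\title{Well-posedness of controlled consensus-based optimization\\ via a single Picard iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorem of Huang, Herty, Kalise and Kantas for the mean-field dynamics of controlled consensus-based optimization (CBO). The solution is built on the whole time interval by one Picard iteration of processes in $L^4$. No auxiliary equation, compactness, truncation or continuation argument is needed. The original proof uses an upper bound on the objective which is missing from the statement. We prove existence under a much weaker condition, and all the other conclusions under the stated hypotheses alone. A separate example shows that some additional condition is unavoidable: under the stated hypotheses, existence can fail even for a smooth objective with a unique minimizer and its exact optimal feedback.
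\end{abstract}

\noindent\textbf{Key words.} consensus-based optimization, feedback control, McKean--Vlasov equations, Picard iteration

\smallskip
\noindent\textbf{MSC codes.} 60H10, 35Q84, 90C56

\section{Introduction}
Consensus-based optimization (CBO) \cite{PTTM} searches for the global minimizer of a non-convex function $f:\R^d\to\R$ using only its values. A swarm of particles with distribution $\varrho$ is attracted to the consensus point
\[
v_\alpha(\varrho)=\frac{\int x\,e^{-\alpha f(x)}\,d\varrho(x)}{\int e^{-\alpha f(x)}\,d\varrho(x)},\qquad \alpha>0,
\]
and explores the space through a multiplicative noise, which we take to be componentwise \cite{CJLZ}. Huang, Herty, Kalise and Kantas \cite{HHKK} accelerate the search by adding a feedback $u^*$ to the drift. The feedback is $-DV/\epsilon$, or a numerical approximation of it, where
\begin{equation}\label{eq:value}
V(x)=\inf_{u(\cdot)}\int_0^\infty e^{-\mu t}\Big(f(y(t))+\frac\epsilon2|u(t)|^2\Big)dt,\qquad \dot y=u,\quad y(0)=x,
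\end{equation}
and $\mu,\epsilon>0$. The mean-field model of this \emph{controlled-CBO} method is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
d\bar X_t=\big[-\lambda(\bar X_t-v_\alpha(\rho_t))+\beta u^*(\bar X_t)\big]dt+\sigma\Diag(\bar X_t-v_\alpha(\rho_t))\,dW_t,\qquad \rho_t=\law(\bar X_t).
\end{equation}
The theorem of \cite[Section 3]{HHKK} asserts that \eqref{eq:sde} is well posed when $\rho_0$ has a finite fourth moment. The difficulty is that $v_\alpha$ is only locally Lipschitz in the measure.

\subsection*{Fixed point approaches to the mean-field equation}
The proof in \cite{HHKK} follows Carrillo, Choi, Totzeck and Tse \cite{CCTT}. One freezes the curve of consensus points, solves the resulting SDE, obtains compactness from H\"older continuity in time, and applies the Leray--Schauder theorem. Gerber, Hoffmann and Vaes \cite{GHV} extended this method to objectives with matching upper and lower polynomial growth and to other moment classes.

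The arguments closest to ours avoid compactness. Baldi \cite{Baldi} multiplies the consensus point by a cut-off on the space of measures, checks with the estimates of \cite{GHV} that the new coefficients are globally Lipschitz, applies Sznitman's fixed point argument for laws on path space \cite{Sznitman}, and then removes the cut-off. Huang and Kouhkouh \cite{HK} treat coercive objectives on Hilbert spaces by freezing a flow of measures, proving a Wasserstein contraction for short times, and continuing the solution. More recently, Hong, Liu and Stannat \cite{HLS} obtained well-posedness of CBO from a general theory of maximal weak solutions, and Sun \cite{Sun} treated isotropic noise with rapidly decaying weights by discretization, compactness and continuation.

\subsection*{Main contributions of this work}
\begin{enumerate}
\item We solve \eqref{eq:sde} by iterating its right-hand side. The iterates stay in an explicit bounded set of processes, on which the local Lipschitz bound already gives convergence on all of $[0,T]$. The same inequality gives uniqueness. Uniqueness holds among all solutions, without the continuity or boundedness of $t\mapsto v_\alpha(\rho_t)$ required in \cite{GHV,Baldi}.
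\item We derive the linear growth of the consensus point from one pointwise inequality. It covers bounded and polynomially growing objectives together, and replaces the case distinction and the dyadic decomposition in \cite[Section 3]{CCTT}.
\item We correct the statement of the theorem. Its proof in \cite[Appendix B]{HHKK} uses $\sup f<\infty$, which is not among its hypotheses. Our proof recovers the full conclusion in that case and for many unbounded $f$. With no additional condition, we show that the existence assertion is false.
\end{enumerate}

Picard iteration of processes is the classical method for SDEs \cite[Chapter IX]{RY}, and viewing a function of a law as a function of a random variable is P.-L. Lions's lifting. Our local Lipschitz estimate is the argument of \cite[Lemmas 3.1 and 3.2]{CCTT} in this language. The growth estimate uses an independent copy, as in the usual proof of Chebyshev's association inequality.

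Section \ref{sec:main} contains the statements. The complete well-posedness proof is Appendix \ref{app:proof}. Appendix \ref{app:example} gives the counterexample, which that proof does not use, and Appendix \ref{app:verify} checks our growth condition for the usual objectives.

\section{Well-posedness of the controlled-CBO dynamics}\label{sec:main}
Fix $\lambda,\sigma,\alpha,T>0$ and $\beta\ge0$. We write $\mathcal P_4(\R^d)$ for the probability measures with finite fourth moment, equipped with the Wasserstein distance $W_4$. We work on a filtered probability space satisfying the usual conditions. It carries a $d$-dimensional Brownian motion $W$ and an $\mathcal F_0$-measurable initial value $\bar X_0$ with law $\rho_0$.

\begin{definition}\label{def}
A \emph{solution} of \eqref{eq:sde} is a continuous adapted process starting from $\bar X_0$ such that $v_t=v_\alpha(\rho_t)$ is defined for all $t\in[0,T]$, $\int_0^T|\bar X_t-v_t|^2dt<\infty$ almost surely, and \eqref{eq:sde} holds in integral form. It is \emph{strong} if it is adapted to the augmented filtration generated by $\bar X_0$ and $W$.

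A curve $\rho\in\mathcal C([0,T],\mathcal P_4(\R^d))$ starting from $\rho_0$ is a \emph{weak solution of the Fokker--Planck equation} if, for every $\phi\in\mathcal C_c^\infty(\R^d)$ and $t\in(0,T)$,
\begin{equation}\label{eq:fp}
\frac d{dt}\int\phi\,d\rho_t=\int\Big(\big\langle-\lambda(x-v_t)+\beta u^*(x),\nabla\phi(x)\big\rangle+\frac{\sigma^2}2\sum_{k=1}^d(x-v_t)_k^2\,\partial_{kk}\phi(x)\Big)d\rho_t(x).
\end{equation}
\end{definition}

The hypotheses stated in \cite{HHKK} are the following.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The function $f$ attains its minimum $\underline f$ on $\R^d$.
\item For some $L_f,c_f>0$ and all $x,y\in\R^d$,
\[
|f(x)-f(y)|\le L_f(|x|+|y|)|x-y|,\qquad f(x)-\underline f\le c_f(1+|x|^2).
\]
\item The field $u^*:\R^d\to\R^d$ is globally Lipschitz.
\end{enumerate}
\end{assumption}

The existence proof in \cite{HHKK} also uses the bound $|v_\alpha(\rho_t)|^2\le e^{\alpha(\bar f-\underline f)}\E|\bar X_t|^2$. This comes from \cite[Section 3.1]{CCTT}, where $\bar f=\sup f$ is assumed finite. We only ask that distant points are never much better than points nearer the origin: there is $K>0$ such that
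\begin{equation}\label{G}\tag{G}
f(x)\ge f(y)-K\qquad\text{whenever } |x|\ge K(1+|y|).
\end{equation}
Every bounded $f$ satisfies \eqref{G}. So do the unbounded objectives in the well-posedness theorems of \cite{CCTT,GHV,Baldi}; see Appendix \ref{app:verify}.

\begin{theorem}\label{thm}
Suppose that Assumption \ref{ass} holds and $\rho_0\in\mathcal P_4(\R^d)$.
\begin{enumerate}
\item[(a)] If $f$ is bounded, or more generally satisfies \eqref{G}, then \eqref{eq:sde} has a strong solution on $[0,T]$.
\item[(b)] With or without \eqref{G}, equation \eqref{eq:sde} has at most one solution, up to indistinguishability. Any solution satisfies $\E\sup_{t\le T}|\bar X_t|^4<\infty$, and its law $\rho$ belongs to $\mathcal C([0,T],\mathcal P_4(\R^d))$ and satisfies \eqref{eq:fp}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

Part (a) cannot hold under Assumption \ref{ass} alone, even if $u^*$ is required to be the exact feedback of \eqref{eq:value}.

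\begin{proposition}\label{prop}
Let $d=200$ and $\mu,\epsilon>0$. There is a smooth, globally Lipschitz $f$ with a unique minimizer such that $f$ and its optimal feedback $u^*=-DV/\epsilon$ satisfy Assumption \ref{ass}, and the following holds. For all $\lambda,\sigma,\alpha,T>0$ and $\beta\ge0$, there is $\rho_0\in\mathcal P_4(\R^d)$ for which \eqref{eq:sde} has no solution on $[0,T]$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

\section{Conclusions}
Well-posedness of mean-field controlled-CBO follows from two elementary properties of the consensus point as a function on $L^4$: it is Lipschitz on bounded sets, and it grows at most linearly. The second property needs information on $f$ beyond Assumption \ref{ass}, also for uncontrolled CBO. Condition \eqref{G} supplies it. We do not claim that \eqref{G} is necessary for existence, and we have not tried to lower the dimension in Proposition \ref{prop}.

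\appendix
\section{Proof of Theorem \ref{thm}}\label{app:proof}
Adding a constant to $f$ does not change $v_\alpha$, so we take $\underline f=0$. Then $\omega=e^{-\alpha f}$ has values in $(0,1]$. For a random vector $X$, set
\[
\|X\|=(\E|X|^4)^{1/4},\qquad m(X)=v_\alpha(\law X)=\frac{\E[X\omega(X)]}{\E\,\omega(X)}.
\]

\begin{lemma}\label{lem:m}
The map $m$ is Lipschitz on bounded subsets of $L^4$. Under \eqref{G}, it satisfies $|m(X)|\le K+(K+e^{\alpha K})\,\E|X|$.
\end{lemma}
\begin{proof}
Since $|\omega(x)-\omega(y)|\le\alpha|f(x)-f(y)|$, we have
\[
|\omega(x)-\omega(y)|+|x\omega(x)-y\omega(y)|\le C(1+|x|+|y|)^2|x-y|.
\]
By Cauchy--Schwarz, the numerator and denominator of $m$ are Lipschitz, and hence bounded, on $\{\|X\|\le R\}$. By Jensen's inequality the denominator is at least $e^{-\alpha c_f(1+R^2)}$ there. This proves the first claim.

Under \eqref{G}, for all $x,y\in\R^d$,
\[
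|x|\,\omega(x)\le K(1+|y|)\,\omega(x)+e^{\alpha K}|x|\,\omega(y).
\]
Indeed, the first term on the right suffices if $|x|<K(1+|y|)$, and the second suffices otherwise. Substitute $X$ for $x$ and an independent copy of $X$ for $y$, take expectations, and divide by $\E\,\omega(X)$.
\end{proof}

For a process $X$, put $[X]_t=\|\sup_{s\le t}|X_s|\|^2$. Let $\mathcal S$ be the Banach space of continuous adapted processes with finite norm $[X]_T^{1/2}$. We use the Burkholder--Davis--Gundy inequality $\E\sup_{s\le t}|\int_0^sg\,dW|^4\le C\,\E(\int_0^t|g|^2ds)^2$ \cite[Chapter IV, Theorem 4.1]{RY}. Together with the Minkowski and Cauchy--Schwarz inequalities, it gives, for progressively measurable $b,g$ and $t\le T$,
\begin{equation}\label{eq:basic}
\Big[\int_0^\cdot b_s\,ds+\int_0^\cdot g_s\,dW_s\Big]_t\le C\int_0^t\big(\|b_s\|^2+\|g_s\|^2\big)ds.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
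The functions $b(x,v)=-\lambda(x-v)+\beta u^*(x)$ and $g(x,v)=\sigma\Diag(x-v)$ are globally Lipschitz in $(x,v)$. If $X\in\mathcal S$, then $t\mapsto X_t$ is continuous in $L^4$ by dominated convergence, so $t\mapsto m(X_t)$ is continuous. By \eqref{eq:basic}, the formula
\[
(\Phi X)_t=\bar X_0+\int_0^tb(X_s,m(X_s))\,ds+\int_0^tg(X_s,m(X_s))\,dW_s
\]
defines a map $\Phi:\mathcal S\to\mathcal S$. Its fixed points are the solutions of \eqref{eq:sde} in $\mathcal S$. By \eqref{eq:basic} and the first claim of Lemma \ref{lem:m}, on each bounded subset of $\mathcal S$ there is a constant $L$ such that
\begin{equation}\label{eq:lip}
[\Phi X-\Phi Y]_t\le L\int_0^t[X-Y]_s\,ds.
\end{equation}

\noindent\textbf{Existence of a strong solution.}
Under \eqref{G}, inequality \eqref{eq:basic} and the second claim of Lemma \ref{lem:m} give a constant $A\ge1$ such that
\[
1+[\Phi X]_t\le A+A\int_0^t(1+[X]_s)\,ds\qquad\text{for all }X\in\mathcal S.
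\]
Let $X^0=0$ and $X^{n+1}=\Phi X^n$. By induction, $1+[X^n]_t\le Ae^{At}$ for all $n$ and $t$. Thus \eqref{eq:lip} holds for all the iterates with the same $L$, and
\[
[X^{n+1}-X^n]_T\le\frac{(LT)^n}{n!}\,[X^1]_T.
\]
The square roots of these bounds are summable, so $X^n$ converges in $\mathcal S$. The limit is a fixed point by \eqref{eq:lip}. It is strong because every iterate is adapted to the augmented filtration of $\bar X_0$ and $W$.

\smallskip
\noindent\textbf{Uniqueness.}
We first check that every solution $\bar X$ lies in $\mathcal S$. Its paths are bounded, so Definition \ref{def} gives $\int_0^T|v_s|^2ds<\infty$. Let $Z^k$ be $\bar X$ stopped at the first time that $|\bar X_t|\ge k$. Then $|Z^k_t|\le\max\{k,|\bar X_0|\}$, so $Z^k\in\mathcal S$, and \eqref{eq:basic} yields
\[
[Z^k]_t\le2\|\bar X_0\|^2+C\int_0^t\big(1+|v_s|^2+[Z^k]_s\big)ds.
\]
Gronwall's inequality bounds $[Z^k]_T$ uniformly in $k$, and monotone convergence gives $\bar X\in\mathcal S$. Any two solutions are therefore fixed points of $\Phi$. They coincide by \eqref{eq:lip} and Gronwall's inequality.

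\smallskip
\noindent\textbf{The Fokker--Planck equation.}
Since $W_4(\rho_t,\rho_s)\le\|\bar X_t-\bar X_s\|$, we have $\rho\in\mathcal C([0,T],\mathcal P_4(\R^d))$. Apply It\^o's formula to $\phi(\bar X_t)$ with $\phi\in\mathcal C_c^\infty(\R^d)$. All integrands are bounded and continuous in time, because $v$ is continuous and $\phi$ has compact support. Taking expectations and differentiating gives \eqref{eq:fp}.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:example}
The objective will have two unbounded parabolic valleys. When the noise spreads the particles over a distance $S$, few of them remain in the parts of the valleys that are narrower than $S$. The consensus point then moves to a distance much larger than $S$, which amplifies the noise.

We begin with an estimate that quantifies the spreading. Its proof freezes the coefficients on a short time interval, a device used by Fournier and Printems \cite{FP}.

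\begin{lemma}\label{lem:ball}
Let $0<t-s\le\delta\le1$. Let $a:[s,t]\to\R$ be deterministic and continuous, with $Q=\int_s^ta_\tau^2d\tau>0$. Let $Y$ solve $dY_\tau=(Y_\tau-a_\tau)(-\lambda\,d\tau+\sigma\,dB_\tau)$ with $Y_s=y\in\R$, where $B$ is a real Brownian motion. Then, for all $r>0$,
\[
\Prob(|Y_t|\le r)\le C\big(\delta^{1/3}+r/\sqrt Q\big),\qquad C=C(\lambda,\sigma).
\]
\end{lemma}
\begin{proof}
We may assume $r\le\sqrt Q/4$. Put $J=\int_s^t(y-a_\tau)^2d\tau$. It\^o's isometry and Gronwall's inequality give $\E(Y_\tau-y)^2\le CJ$ on $[s,t]$.

Suppose that $J<Q/4$. From $\sqrt Q\le\sqrt J+\sqrt\delta\,|y|$ we get $y^2\ge Q/(4\delta)$, and in particular $r\le|y|/2$. Chebyshev's inequality gives $\Prob(|Y_t|\le r)\le CJ/y^2\le C\delta$.

Suppose that $J\ge Q/4$. Write
\[
Y_t=y+\sigma\int_s^t(y-a_\tau)\,dB_\tau+\Delta,\qquad
\Delta=-\lambda\int_s^t(Y_\tau-a_\tau)\,d\tau+\sigma\int_s^t(Y_\tau-y)\,dB_\tau.
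\]
Then $Y_t-\Delta$ is Gaussian with variance $\sigma^2J$, and $\E\Delta^2\le C\delta J$. With $\eta=\delta^{1/3}\sqrt J$,
\[
\Prob(|Y_t|\le r)\le\Prob(|Y_t-\Delta|\le r+\eta)+\Prob(|\Delta|>\eta)\le\frac{r+\eta}{\sigma\sqrt J}+C\delta^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
\textbf{The objective and its feedback.}
Write $x=(x',x'')\in\R^{100}\times\R^{100}$ and define
\[
\ell(x)=\frac1{200}\sum_{i=1}^{200}x_i,\qquad q(x)=\min\{|x'|,|x''|\},\qquad \Gamma=\{q^2\le\ell\},\qquad h(x)=\operatorname{dist}(x,\Gamma).
\]
The functions $\ell,q,h$ are $1$-Lipschitz, and $0\in\Gamma$. Let $\psi$ be a smooth radial probability density supported in the unit ball, and set
\[
V=\psi*(h-1)_++\frac{|x|^2}{1+|x|^2},\qquad f=\mu V+\frac{|DV|^2}{2\epsilon},\qquad u^*=-\frac{DV}\epsilon.
\]
The function $V$ is smooth and nonnegative, and vanishes exactly at $0$. Moreover $V-h$, $DV$ and $D^2V$ are bounded. Hence $0$ is the unique minimizer of $f$, with $f(0)=0$; we have $|Df(x)|\le C\min\{1,|x|\}$; and $u^*$ is bounded and Lipschitz. In particular, Assumption \ref{ass} holds. Since $f-\mu h$ is bounded,
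\begin{equation}\label{eq:weight}
c\,e^{-\alpha\mu h}\le\omega\le C\,e^{-\alpha\mu h}.
\end{equation}
Along any trajectory $\dot y=u$,
\[
\frac d{dt}\big(e^{-\mu t}V(y)\big)+e^{-\mu t}\Big(f(y)+\frac\epsilon2|u|^2\Big)=\frac\epsilon2e^{-\mu t}|u-u^*(y)|^2.
\]
If the cost is finite, then $\liminf_{t\to\infty}e^{-\mu t}V(y(t))=0$, because $0\le\mu V\le f$. Integrating the identity shows that every control costs at least $V(x)$ and that the feedback $u^*$ costs at most $V(x)$. So $V$ is the value function \eqref{eq:value} and $u^*$ is optimal.

\smallskip
\noindent\textbf{The initial law.}
We may assume $T\le1$. For $M\ge2$, let $\rho_0$ be the law of
\[
X_0=\xi\,\mathbf e+MZ.
\]
Here $\xi,\mathbf e,Z$ are independent, $\Prob(\xi\ge r)=r^{-5}$ for $r\ge1$, and $Z$ is standard Gaussian in $\R^{200}$. The vector $\mathbf e$ equals $(\mathbf 1,0)$ or $(0,\mathbf 1)$ with probability $1/2$ each, where $\mathbf 1=(1,\dots,1)\in\R^{100}$. Then $\rho_0\in\mathcal P_4$.

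Suppose that a solution $X$ exists on $[0,T]$. Its consensus curve $v$ is continuous by Theorem \ref{thm}(b) and Lemma \ref{lem:m}. With $v$ fixed, \eqref{eq:sde} is an ordinary Lipschitz SDE, and has strong existence and uniqueness in law. We may therefore realize $X$ with the above $X_0$, where $\xi,\mathbf e,Z$ are $\mathcal F_0$-measurable. Below, the positive constants $c,C$ do not depend on $M$ or on time.

Let $\Pi$ be a permutation of the coordinates that preserves or exchanges the two blocks. It leaves $f$ and $\rho_0$ invariant and commutes with $u^*$. The solution of the ordinary SDE with curve $\Pi v$ and data $(X_0,W)$ thus has the law of $\Pi X$, and so has consensus curve $\Pi v$. It solves \eqref{eq:sde}, and Theorem \ref{thm}(b) gives $\Pi v=v$. Hence all coordinates of $v_t$ are equal to
\begin{equation}\label{eq:a}
a_t=\frac{\E[\ell(X_t)\omega(X_t)]}{\E\,\omega(X_t)}.
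\end{equation}

\noindent\textbf{Reduction to a lower bound on the consensus point.}
Put $S_t=(M^2+\int_0^ta_s^2ds)^{1/2}$. We shall prove that, for $M$ large and every $t\in[0,T]$,
\begin{equation}\label{eq:claim}
a_s\ge S_s\ \text{ for all }s\in[0,t)\qquad\Longrightarrow\qquad a_t\ge S_t^{3/2}.
\end{equation}
Given \eqref{eq:claim}, the closed set $\{t:a_t\le S_t\}$ has no smallest element, so it is empty. Then $a_t\ge S_t^{3/2}$ on $[0,T]$, and $(1/S_t)'=-a_t^2/(2S_t^3)\le-1/2$. This gives $0<1/S_T\le1/M-T/2$, a contradiction for $M\ge2/T$.

To prove \eqref{eq:claim}, assume its hypothesis and write $S=S_t\ge M$ and $R=S^{3/2}$. By \eqref{eq:a}, it suffices to show that $I_+\ge I_-$, where
\[
I_+=\E\big[(\ell(X_t)-R)_+\,\omega(X_t)\big],\qquad I_-=\E\big[(R-\ell(X_t))_+\,\omega(X_t)\big].
\]
Let $G^i_s=\exp(\sigma W^i_s-(\lambda+\sigma^2/2)s)$. Let $N^i$ solve $dN^i=(N^i-a)(-\lambda\,ds+\sigma\,dW^i)$ with $N^i_0=0$. Then $Y^i=G^iX^i_0+N^i$ solves the same equation, and $\E|N_t|^2\le CS^2$ by It\^o's isometry and Gronwall's inequality. Variation of constants gives $X^i_t-Y^i_t=\beta\int_0^t(G^i_t/G^i_s)u^*_i(X_s)\,ds$. As $u^*$ is bounded,
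\[
|X_t-Y_t|\le H:=C\max_i\sup_{s\le t}G^i_t/G^i_s.
\]
The variable $H$ depends only on $W$, and each of its moments is bounded uniformly in $t\le1$.

\smallskip
\noindent\textbf{Lower bound for $I_+$.}
We have $|X_t-\xi\Diag(G_t)\mathbf e|\le U:=M|\Diag(G_t)Z|+|N_t|+H$, and $\E U^2\le CS^2$. Choose constants $c_0\le1\le C_0$ so that the event $\{\min_iG^i_t\ge c_0,\ U\le C_0S\}$ has probability at least $1/2$. This event is independent of $\xi$. On it,
\[
q(X_t)\le C_0S,\qquad \ell(X_t)\ge c_0\xi/2-C_0S.
\]
If also $\xi\ge2(C_0^2+C_0+2)S^2/c_0$, then $X_t\in\Gamma$ and $\ell(X_t)-R\ge S^2$. By \eqref{eq:weight},
\[
I_+\ge c\,S^2(S^2)^{-5}=c\,S^{-8}.
\]

\noindent\textbf{Upper bound for $I_-$.}
Let $\ell(x)\le R$, write $h=h(x)$, and let $\hat x\in\Gamma$ be a nearest point to $x$. Then $0\le q(\hat x)^2\le\ell(\hat x)\le\ell(x)+h$. Therefore
\[
R-\ell(x)\le R+h,\qquad q(x)\le\sqrt{R+h}+h.
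\]
If $h\le\sqrt R$, then $R-\ell(x)\le2R$ and $q(x)\le3\sqrt R$. If $h>\sqrt R$, then $(R+h)\omega(x)\le CR^{-6}$ by \eqref{eq:weight}. With $r=4\sqrt R=4S^{3/4}$, the moment bounds for $H$ give
\begin{equation}\label{eq:minus}
I_-\le2R\,\Prob(q(Y_t)\le r)+2R\,\Prob(H>\sqrt R)+CR^{-6}\le2R\,\Prob(q(Y_t)\le r)+CS^{-9}.
\end{equation}
We claim that, for every $i$,
\begin{equation}\label{eq:one}
\Prob\big(|Y^i_t|\le r\,\big|\,\xi,\mathbf e\big)\le CS^{-1/10}.
\end{equation}
Suppose first that $M^2\ge S^2/2$. Given $(\xi,\mathbf e,W)$, the variable $Y^i_t$ is Gaussian with standard deviation $MG^i_t$. So the left side of \eqref{eq:one} is at most $(r/M)\,\E[1/G^i_t]\le CS^{-1/4}$.

Otherwise, take $\delta=S^{-3/10}$, $s=(t-\delta)_+$ and $Q=\int_s^ta_\tau^2d\tau$. If $s=0$, then $Q=S^2-M^2\ge S^2/2$. If $s>0$, the hypothesis of \eqref{eq:claim} gives $Q\ge\delta S_s^2=\delta(S^2-Q)$. In both cases $Q\ge\delta S^2/2$. Lemma \ref{lem:ball}, applied conditionally on $\mathcal F_s$, gives the bound $C(\delta^{1/3}+S^{-1/4}\delta^{-1/2})\le CS^{-1/10}$. This proves \eqref{eq:one}.

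The coordinates of $Y_t$ are independent given $(\xi,\mathbf e)$. The event $q(Y_t)\le r$ forces all $100$ coordinates of one block into $[-r,r]$, so it has probability at most $CS^{-10}$. By \eqref{eq:minus}, $I_-\le CS^{-17/2}$. Since $S\ge M$, we obtain $I_-\le I_+$ for $M$ large, which proves \eqref{eq:claim}.
\end{proof}

\section{Verifying condition \eqref{G} for standard objectives}\label{app:verify}
If $f$ is bounded, any $K>\sup f-\underline f$ works. Suppose instead that $c|x|^p-C\le f(x)\le C(1+|x|^p)$ for some $c,C,p>0$. Choose $K\ge2C$ with $cK^p\ge C$. For $|x|\ge K(1+|y|)$,
\[
f(x)\ge cK^p|y|^p-C\ge C|y|^p-C\ge f(y)-K.
\]
The case $p=2$ includes positive definite quadratic forms and the Rastrigin function. The Ackley function, the other benchmark of \cite{HHKK}, is bounded and globally Lipschitz. Theorem \ref{thm} holds for it as well, because the proof of Lemma \ref{lem:m} is unchanged if the factor $|x|+|y|$ in Assumption \ref{ass} is replaced by $1+|x|+|y|$.

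\end{document}
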